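# ONE GRAPH CONVOLUTION ACHIEVES INFORMATION-THEORETIC LIMITS WITH POLYLOGARITHMICALLY MANY NOISE FEATURES: SHARP THRESHOLDS FOR ARBITRARY READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many non-informative node features a single-layer graph convolutional network (GCN) needs when its readout may be any classifier trained on the labeled embeddings. The graph is a symmetric stochastic block model (SBM) with $n$ nodes and average degree $\Delta$. The features are standard Gaussian vectors in $\mathbb R^d$, and a fraction $1/\Delta\ll\eta\ll1$ of the labels is revealed. A linear readout is known to reach the exact-recovery threshold of the SBM when $d=\omega(n)$. We show that, above that threshold in the logarithmic-degree regime, the best readout has a sharp transition at the polylogarithmic dimension
$$d^*=\frac{2\log n}{\eta}\max\{2\Delta,\ D_{\max}\},$$
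where $D_{\max}$ is the maximum degree. In the broader regime $1\ll\Delta=O(\log n)$, we determine the optimal misclassification exponent at $d\sim\kappa\Delta\log n/\eta$ for every $\kappa\ne4$. The exponent is zero below $\kappa=4$ and jumps at that point. Above it, the exponent is the smaller of the classical SBM exponent and the exponent of the fraction of nodes with degree above $\kappa\Delta/2$. Consequently, $2e\Delta\log n/\eta$ features attain the information-theoretic limits for all block parameters, and the constant $2e$ cannot be lowered. At these dimensions, every linear readout performs at chance level.

## 1 INTRODUCTION

A GCN classifies nodes in two stages. Message passing turns the graph and the node features into embeddings, and a trained readout maps each embedding to a label. Analyses under the SBM often ask when the first stage makes the classes linearly separable (Baranwal et al., 2021; Wang & Wang, 2024).

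Anonymous (2027) recently considered features that are pure noise. They showed that one convolution, followed by a linear readout obtained from one gradient step, achieves exact recovery at the information-theoretic threshold with a vanishing fraction of labels. Their theorem uses $d=\omega(n)$ features per node, and their experiments indicate that the estimator needs about that many.

That result leaves open which stage is responsible for the large dimension. We therefore ask **(i)** *how many noise features are needed before some readout attains the information-theoretic limits*, and **(ii)** *which nodes become impossible to classify when there are fewer*. Our main contributions are as follows.

- We identify the sharp feature dimension for exact recovery over all readouts (Theorems 4.1 and 4.2). It has order $\log^2n/\eta$. In part of the parameter range, its constant is set by the maximum degree.
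- We give matching upper and lower bounds on the misclassification exponent as a function of the dimension (Theorems 4.3 and 4.4). The lower bounds place no restriction on the architecture, training method or running time of the readout.
- We show that a polynomial-time readout achieves exact recovery with $c\log^3n$ features for any $c>0$. In contrast, all linear readouts remain at chance for $d=o(n/\log^2n)$ (Theorem 4.5).

### 1.1 Detailed Comparison with Prior Work

**Relation to GCNs and Random Projections.** The closest work is Anonymous (2027), whose model and performance metrics we adopt. Their lower bounds concern estimators that see the whole graph, so these bounds do not depend on $d$. Their misclassification upper bound covers denser graphs than ours, but its condition on $d$ involves an implicit graph functional.

The embeddings are also random projections of the rows of the adjacency matrix $\mathbf A$. Inner-product guarantees such as those of Tadić et al. (2024) imply that, at logarithmic degree, a large multiple of $\log^3n$ features suffices to recover $\mathbf A^2$ by rounding. Our threshold is below this baseline by the diverging factor $\eta\log n$. Tadić et al. also show that projected dot products can be unreliable at high-degree nodes, and they recommend cosine similarity as a remedy. The obstruction we find at such nodes applies to every readout.

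**Relation to Community Detection and Planted Models.** When the graph is observed, the exact-recovery threshold and the optimal error rate are classical (Abbe, 2018; Zhang & Zhou, 2016). Blind community detection instead uses graph signals observed at all nodes (Wai et al., 2018; Schaub et al., 2019). A readout sees only a vanishing fraction of the nodes during training.

Our training step is related to learning a sparse mixing matrix from its covariance (Abrahamsen & Rigollet, 2018) and to reconstructing a hypergraph from its projection (Bresler et al., 2024; Gong et al., 2025). Searching over small supports is familiar from sparse PCA (Ding et al., 2019).

Our converse uses the conditional second moment method (Banks et al., 2018). Its large-overlap calculation is a covariance version of one by Niles-Weed & Zadik (2020). Those works assume white noise, whereas our only noise consists of other features passed through the same unknown graph. We extract white noise from it with a reweighting lemma of Cohen et al. (2014). Appendix A summarizes the comparison.

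### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_S$ for the indicator vector of $S$. Limits are taken as $n\to\infty$, and "with high probability" means with probability $1-o(1)$.

## 2 SEMI-SUPERVISED NODE CLASSIFICATION ON THE SYMMETRIC SBM

**Graph Model.** Fix $K\ge2$ and $a>b>0$. The labels $\sigma_i$ are independent and uniform on $[K]$, and $\mathcal V_k:=\{i:\sigma_i=k\}$. Given the labels, distinct nodes are joined independently, with probability $p=a\ell/n$ inside a community and $q=b\ell/n$ across communities. We assume $\ell\to\infty$ and $\ell\le\log n$. Define
$$\bar a:=\frac{a+(K-1)b}{K},\qquad \Delta:=\bar a\ell,\qquad I:=\frac{(\sqrt a-\sqrt b)^2}{K},\qquad J(\theta):=\bar a(\theta\log\theta-\theta+1).$$
Here $I$ is the classical error exponent. For $\theta\ge1$, a node has degree above $\theta\Delta$ with probability $e^{-(J(\theta)+o(1))\ell}$.

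**Revealed Labels.** In each community, a uniform subset $\mathcal L_k$ of size $\lfloor\eta|\mathcal V_k|\rfloor$ is labeled, independently of the edges. Put $\mathcal L:=\bigcup_k\mathcal L_k$, $\mathcal U:=[n]\setminus\mathcal L$ and $\mathcal U_k:=\mathcal U\cap\mathcal V_k$. Throughout,
$$1/\ell\ll\eta\ll1,\qquad \mu:=\eta\Delta.$$
Node $v$ has neighborhood $N(v)$, degree $D_v$ and labeled neighborhood $S_v:=N(v)\cap\mathcal L$. The typical size of $S_v$ is $\mu$, and $1\ll\mu\ll\Delta$.

The *misclassification rate* is $\mathrm{err}:=n^{-1}|\{i:\hat\sigma_i\ne\sigma_i\}|$. *Exact recovery* means that $\mathbb P(\mathrm{err}=0)\to1$.

## 3 GRAPH CONVOLUTIONAL NETWORKS WITH ARBITRARY READOUTS

**Embeddings.** The rows $x_v$ of $\mathbf X\in\mathbb R^{n\times d}$ are i.i.d. $\mathcal N(0,\mathbf I_d)$ and independent of everything else. One convolution gives
$$\mathbf Z:=\mathbf A\mathbf X,\qquad z_i=\sum_{v\in N(i)}x_v,\qquad \mathbf G:=\mathbf Z\mathbf Z^\top/d.$$
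Anonymous (2027) divide $\mathbf Z$ by the empirical average degree. We omit this common scalar, which does not change their estimator. We measure the dimension by
$$\kappa:=\lim_{n\to\infty}\frac{\eta d}{\Delta\log n}\in[0,\infty].$$

**Readouts.** A *readout* is any measurable, possibly randomized, rule that maps the training set $(z_j,\sigma_j)_{j\in\mathcal L}$ to a classifier $f:\mathbb R^d\to[K]$. It may use the model parameters. It predicts $\hat\sigma_i=f(z_i)$ on $\mathcal U$ and keeps the revealed labels on $\mathcal L$. Examples include the one-step gradient estimator, ridge regression, kernel methods, nearest neighbors and multilayer perceptrons of any size.

**The Dictionary Readout.** Fix a small $\varepsilon>0$ and let $s:=\lceil(1-\varepsilon)\mu\rceil$. Training lists all *coherent* sets. These are the sets $T\subseteq\mathcal L$ of size $s$ such that
$$\mathbf G_{jj}\le(1+\varepsilon)\Delta\quad\text{and}\quad\sum_{j'\in T\setminus\{j\}}\mathbf G_{jj'}\ge(1-\varepsilon)s\qquad\text{for all }j\in T.$$
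A vector $z$ *activates* $T$ if
$$\frac1d\sum_{j\in T'}\langle z,z_j\rangle\ge(1-4\varepsilon)s\qquad\text{for all }T'\subseteq T\text{ with }|T'|\ge(1-3\varepsilon)s.$$

To classify $z$, start with $\mathcal W=\emptyset$. While some activated coherent set $T$ has $|T\setminus\mathcal W|\ge\sqrt\varepsilon s$, replace $\mathcal W$ by $\mathcal W\cup T$. Then output a most frequent label in $\mathcal W$. If $\kappa=\infty$, the readout uses only the first $\lceil6\Delta\log n/\eta\rceil$ coordinates.

**Remark 3.1.** Coherent sets approximate the sets $S_v$, whose members share the summand $x_v$. Activation tests whether $x_v$ also occurs in $z$. For $z=z_i$, the set $\mathcal W$ therefore approximates the labeled nodes two steps from $i$.

## 4 MAIN RESULTS

We first locate the feature dimension at which exact recovery becomes possible. We then give the optimal error exponent, and finally consider restricted readouts.

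### 4.1 Sharp Exact Recovery Threshold in the Logarithmic-Degree Regime

Let $\theta_*>1$ solve $J(\theta_*)=1$, and set $\kappa_*:=2\max\{2,\theta_*\}$.

**Theorem 4.1 (Exact recovery by the dictionary readout).** *Let $\ell=\log n$. If $I>1$ and $\kappa>\kappa_*$, then the dictionary readout achieves exact recovery for every sufficiently small fixed $\varepsilon$.*

*Proof.* See Appendix C.1. □

**Theorem 4.2 (Impossibility of exact recovery for arbitrary readouts).** *Let $\ell=\log n$. If $I<1$ or $\kappa<\kappa_*$, then every readout satisfies $\mathbb P(\mathrm{err}=0)\to0$.*

*Proof.* See Appendix C.2. □

We make two comments on this threshold.

(1). The maximum degree is $(\theta_*+o(1))\Delta$ with high probability, so the threshold is the dimension $d^*$ in the abstract. For example, $\eta=1/\log\log n$ gives $d^*=\Theta(\log^2n\log\log n)$.

(2). We have $\theta_*>2$ exactly when $\bar a<1/(2\log2-1)\approx2.59$. This is compatible with $I>1$, for instance when $K=2$, $a=4$ and $b=1/4$. In this range, the last nodes to become classifiable are those of highest degree, although their neighborhoods carry especially strong evidence about their labels.

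### 4.2 Optimal Misclassification Rate in the Broader Regime

With $J(\infty):=\infty$, define
$$\Gamma(\kappa):=\begin{cases}0,&\kappa<4,\\ \min\{I,\ J(\kappa/2)\},&\kappa>4.\end{cases}$$

**Theorem 4.3 (Upper bound on the expected misclassification rate).** *If $\kappa>4$ and $\varepsilon\to0$ sufficiently slowly, then the dictionary readout satisfies*
$$\mathbb E[\mathrm{err}]\le\exp\{-(\Gamma(\kappa)-o(1))\ell\}.$$

*Proof.* See Appendix C.1. □

**Theorem 4.4 (Lower bound for arbitrary readouts).** *If $\kappa\ne4$, then every readout satisfies*
$$\mathbb E[\mathrm{err}]\ge\exp\{-(\Gamma(\kappa)+o(1))\ell\}.$$

*Proof.* See Appendix C.2. □

The following comments explain the constants.

(1). The value $4$ comes from training. Each feature $x_v$ creates a weak correlation among about $\mu$ labeled rows. This correlation carries about $d\mu^2/(4\Delta^2)=(\kappa/4)\mu\log n$ nats, while locating the rows costs $\mu\log n$ nats.

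(2). The term $J(\kappa/2)$ comes from prediction. An embedding of degree $D$ is a sum of $D$ features. Even when all the sets $S_v$ are known, it carries only about $d\eta/(2D)$ nats about each summand. Identifying a summand costs $\log n$ nats, which is unaffordable once $D>\kappa\Delta/2$.

(3). Since $J(e)=\bar a>I$, the choice $\kappa=2e$ gives $\Gamma(\kappa)=I$ for all $a,b,K$. It also gives exact recovery whenever $\ell=\log n$ and $I>1$. No smaller constant has either property. Indeed, if $4<\kappa<2e$, then taking $a/K$ slightly above $1$ and $b$ small gives $J(\kappa/2)<1<I$.

### 4.3 Extension to Linear and Polynomial-Time Readouts

For $\mathbf W\in\mathbb R^{d\times K}$, let $f_{\mathbf W}(z):=\arg\max_k(\mathbf W^\top z)_k$, with ties going to the smallest index.

**Theorem 4.5 (Separation between linear and nonlinear readouts).** *Let $\ell=\log n$.*

*(a) If $d=o(n/\log^2n)$, then $\inf_{\mathbf W}\mathrm{err}(f_{\mathbf W})\to1-1/K$ in probability.*

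*(b) If $I>1$ and $d\ge c\log^3n$ for a fixed $c>0$, then a polynomial-time readout achieves exact recovery. The degree of the polynomial depends on $a,b,K,c$.*

*Proof.* See Appendix C.3. □

**Practical interpretation.** Labels and features enter the optimal exponent only through the product $\eta d$, so halving one can be offset by doubling the other. The need for nearly $n$ features comes from the linearity of the readout. By part (a), it remains even if the weights are fitted to all the true labels.

## 5 CONCLUSION

We determined the error exponent and the exact-recovery dimension of the best readout for one graph convolution of noise features. Two separate obstructions account for both results. The training set must reveal which rows share a feature, and a test embedding must not contain too many features.

Several questions remain open. We do not treat the boundary values of $\kappa$ or networks with several convolutions. The dictionary readout takes time $n^{O(\mu)}$, and we do not know whether $d^*$ is attainable in polynomial time. Finally, a zero exponent does not imply chance-level accuracy, and we have not determined how well a readout can do on a finer scale when $\kappa<4$.

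## APPENDIX

Appendix A compares the dimension requirements, and Appendix B lists notation. Appendix C proves the theorems using the lemmas in Appendix D.

## A DETAILED COMPARISON WITH PRIOR WORK

| Work | Readout | Sufficient dimension | Lower bound on dimension |
|---|---|---|---|
| Anonymous (2027) | one gradient step | $\omega(n)$ | experimental |
| Consequence of random projection bounds | rounded inner products | $C\log^3n$, $C$ large | none |
| Theorem 4.5(b) | polynomial time | $c\log^3n$, any $c>0$ | $(1-o(1))d^*$ |
| Theorems 4.1 and 4.2 | arbitrary | $(1+o(1))d^*$ | $(1-o(1))d^*$ |

Table 1: Feature dimensions for exact recovery when $\ell=\log n$ and $I>1$.

## B NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $\Delta$, $\mu$ | Typical degree and typical number of labeled neighbors |
| $S_v$ | Labeled neighbors of $v$ |
| $\boldsymbol\Sigma$ | $\mathbf A^2=\mathbb E[\mathbf G\mid\mathbf A]$ |
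| $s$, $\bar s$ | $\lceil(1-\varepsilon)\mu\rceil$ and $\lfloor(1+\varepsilon)\mu\rfloor$ |
| $\Delta'$ | $(1-\varepsilon)\Delta$ |
| $\mathbf B_{rk}$ | $p$ if $r=k$, and $q$ otherwise |

## C PROOFS OF THE MAIN RESULTS

We condition throughout on $(\boldsymbol\sigma,\mathcal L)$ and use only that
$$|\mathcal V_k|=(1+o(1))n/K,\qquad|\mathcal L_k|=(1+o(1))\eta n/K.\tag{1}$$
This holds outside an event of probability $n^{-\omega(1)}$. All estimates are for fixed small $\varepsilon$ and large $n$. The letter $c$ denotes positive constants that may depend on $\varepsilon$. The constants in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ do not.

### C.1 Proofs of Theorems 4.1 and 4.3

Since $\Gamma(6)=I$, we may assume $4<\kappa<\infty$. Then $ds/\Delta^2=(\kappa-O(\varepsilon))\log n$. Fix $\theta\in(2,\kappa/2)$ and define $\gamma>0$ by
$$1+2\gamma=\kappa/(2\theta)<\kappa/4.$$
Fix an integer $C>I$, and call an event *negligible* if its probability is $O(e^{-C\ell})$.

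Fix $i\in\mathcal U$. The Chernoff bound gives
$$\mathbb P(D_i>\theta\Delta)\le e^{-(J(\theta)-o(1))\ell}.\tag{2}$$
Now condition on a graph with $D_i\le\theta\Delta$ that satisfies Lemmas D.1 and D.2, and let $R$ be the constant of Lemma D.1. Put
$$\mathcal L^+:=\{j\in\mathcal L:D_j\le(1+2\varepsilon)\Delta\}.$$

Because $d\gg\log n$, we have $|\mathbf G_{jj}-D_j|\le\varepsilon D_j/3$ for all $j$ outside a negligible event. Every coherent set then lies in $\mathcal L^+$, and every node of degree at most $(1+\varepsilon/2)\Delta$ passes the diagonal test. The off-diagonal entries of $\boldsymbol\Sigma$ are at most $R$, and $s=o(\Delta)$. Hence
$$\|\boldsymbol\Sigma_{FF}\|\le(1+3\varepsilon)\Delta\qquad\text{for }F\subseteq\mathcal L^+\text{ with }|F|=O(s).\tag{3}$$

**Every coherent set is close to some $S_v$.** Let $Y\subseteq T\subseteq\mathcal L^+$ with $|T|=s$, and let $0<y\le1$. Lemma D.3 with $\Phi=(1+3\varepsilon)\Delta\sqrt{|Y|s}$ gives
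$$\mathbb P\Big(\sum_{j\in Y}\sum_{j'\in T\setminus\{j\}}(\mathbf G-\boldsymbol\Sigma)_{jj'}\ge y|Y|s\Big)\le n^{-(\kappa/4-O(\varepsilon))y^2|Y|}.\tag{4}$$
Here we used $y|Y|s/\Phi\le s/\Delta\to0$.

Link two nodes of $T$ if they have a common neighbor. Let $Y(T)$ be the union of the resulting components that have at most $\sqrt s$ nodes. If $|Y(T)|=t$, then $T$ has at most $t+\sqrt s$ components. We can list $T$ so that each node either starts a component or is linked to an earlier node. The number of such sets is therefore at most
$$n^{t+\sqrt s}\,2^s(s\log^4n)^s=n^{t+o(s)}.$$

For $j\in Y(T)$, we have $\sum_{j'\in T\setminus\{j\}}\boldsymbol\Sigma_{jj'}\le R\sqrt s\le\varepsilon s$. By (4) with $y=1-2\varepsilon$, the set $T$ is coherent with probability at most $n^{-(1+\gamma)t}$. A union bound excludes all coherent sets with $t\ge\varepsilon^2s/2$, outside probability $n^{-\Omega(s)}$.

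At most $n^{\varepsilon^2s/2+o(s)}$ sets remain. For each of them, the event in (4) with $Y=T$ and $y=\varepsilon$ has probability at most $n^{-\varepsilon^2s}$. Outside a negligible event, every coherent $T$ thus satisfies
$$(1-2\varepsilon)s^2\le\sum_{j\ne j'\in T}\boldsymbol\Sigma_{jj'}=\sum_v|S_v\cap T|\,(|S_v\cap T|-1).$$
Lemma D.1(iii) now yields
$$\max_v|S_v\cap T|\ge(1-3\varepsilon)s.\tag{5}$$

**Few non-neighbors are detected.** Call $v\notin N(i)$ *false* if some $T'\subseteq S_v\cap\mathcal L^+$ with $|T'|\le s$ satisfies $\sum_{j\in T'}\mathbf G_{ij}\ge(1-4\varepsilon)s$.

Fix an integer $m$. Take $m$ distinct nodes outside $N(i)$ with one candidate subset for each, and let $w$ be the sum of the indicator vectors of these subsets. Lemma D.1(ii) gives
$$\|w\|^2\le ms+m^2R,\qquad e_i^\top\boldsymbol\Sigma w\le2mR.$$
The second bound counts walks of length three from $i$ to the chosen nodes. Such a walk is a path, or a triangle if it ends at $i$.

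For $\mathbf M=(e_iw^\top+we_i^\top)/2$, inequality (3) implies
$$\|\mathbf{AMA}\|_F^2=\tfrac12\big(D_i\,w^\top\boldsymbol\Sigma w+(e_i^\top\boldsymbol\Sigma w)^2\big)\le\tfrac12(1+4\varepsilon)\theta\Delta^2ms.$$
If all $m$ subsets witness falseness, then $\langle\mathbf M,\mathbf G-\boldsymbol\Sigma\rangle\ge(1-5\varepsilon)ms$. By Lemma D.3, this has probability at most
$$n^{-(\kappa/(2\theta)-O(\varepsilon))m}\le n^{-(1+\gamma)m}.$$

Each $S_v$ has $n^{o(1)}$ subsets. For a large constant $m$, it is therefore negligible that $m$ false nodes exist.

Taking $m=1$ shows that a given node is false with probability at most $1/n$. Averaged over the graph, the number of nodes with $|S_v|>\Delta$ is $ne^{-\omega(\ell)}$, because $\mu=o(\Delta)$. It is thus negligible that any of these nodes is false. Consequently, outside a negligible event,
$$\sum_{v\text{ false}}|S_v|=O(\Delta)=o(\mu\Delta).\tag{6}$$

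**Most neighbors are detected.** Consider the disjoint sets $T_v$ of Lemma D.2(ii). If $T_v$ is not coherent, then
$$\sum_{j'\in T_v\setminus\{j\}}(\mathbf G-\boldsymbol\Sigma)_{jj'}\le-\varepsilon s/2\quad\text{for some }j\in T_v.$$
If $T_v$ is not activated by $z_i$, then
$$\sum_{j\in T'}(\mathbf G-\boldsymbol\Sigma)_{ij}\le-\varepsilon s\quad\text{for some }T'\subseteq T_v.$$

Suppose that $m$ of the sets fail, and add their $m$ witnessing inequalities. The symmetrized coefficient matrix has Frobenius norm at most $\sqrt{ms}$. The relevant principal submatrix of $\boldsymbol\Sigma$ has norm at most $(\theta+1)\Delta$. Lemma D.3 bounds the probability by $n^{-cm}$, with $c$ independent of $m$.

There are only $n^{o(1)}$ choices of sets and witnesses. Outside a negligible event, all but $O(1)$ of the sets $T_v$ are therefore coherent and activated.

**The vote.** Let $\mathcal W^*:=\bigcup_{v\in N(i)}S_v$. When the algorithm stops, every coherent activated $T_v$ has fewer than $\sqrt\varepsilon s$ nodes outside $\mathcal W$. Hence
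$$|\mathcal W\cap\mathcal W^*|\ge(D_i-3\varepsilon\Delta)(1-\sqrt\varepsilon)s.$$
Lemma D.2(i) gives $|\mathcal W^*|\le\mu D_i+2K\varepsilon^2\mu\Delta$. It follows that $|\mathcal W^*\setminus\mathcal W|=O(\sqrt\varepsilon)\mu\Delta$.

Conversely, let $T$ be a selected set and let $v$ attain the maximum in (5). Activation, applied to $T'=T\cap S_v$, shows that $v$ is a neighbor of $i$ or is false. At most $|\mathcal W|/(\sqrt\varepsilon s)$ sets are selected, and each has at most $3\varepsilon s$ nodes outside its $S_v$. By (6),
$$|\mathcal W\setminus\mathcal W^*|\le3\sqrt\varepsilon\,|\mathcal W|+o(\mu\Delta).$$
Since $|\mathcal W^*|=O(\mu\Delta)$, we conclude that $|\mathcal W\triangle\mathcal W^*|=O(\sqrt\varepsilon)\mu\Delta$.

Put $r:=\sigma_i$ and $t_k:=|N(i)\cap\mathcal V_k|$. By Lemma D.2(i), a wrong vote forces $t_r-t_k\le O(\sqrt\varepsilon)\ell$ for some $k\ne r$. With $\lambda=\frac12\log(a/b)$, the unconditional law of the graph gives
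$$\mathbb Ee^{-\lambda(t_r-t_k)}\le\exp\Big\{\frac\ell K\big[a(e^{-\lambda}-1)+b(e^\lambda-1)+o(1)\big]\Big\}=e^{-(I-o(1))\ell}.$$
Markov's inequality, (2) and the negligible events together yield
$$\mathbb E[\mathrm{err}]\le e^{-(I-O(\sqrt\varepsilon))\ell}+e^{-(J(\theta)-o(1))\ell}.\tag{7}$$

Letting $\theta\uparrow\kappa/2$ and $\varepsilon\downarrow0$ sufficiently slowly proves Theorem 4.3. For Theorem 4.1, choose $\theta>\max\{2,\theta_*\}$ and a small fixed $\varepsilon$. Then (7) is $o(1/n)$, so with high probability no node is misclassified. □

### C.2 Proofs of Theorems 4.2 and 4.4

The proof has three parts. We first introduce artificial test embeddings and transfer their errors to real nodes. We then show that suitable artificial embeddings are nearly independent of the training set. Finally, we choose their degrees and class counts.

Our bounds are uniform over deterministic readouts, so we may fix the random seed of the readout. The classifier $f$ is then a function of $\mathbf Z_{\mathcal L}$.

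**Probes and real nodes.** Let $\mathcal F$ consist of $\mathbf X$ and all edges incident to $\mathcal L$. It determines $f$ and is independent of the edges inside $\mathcal U$.

Call $v\in\mathcal U$ *thin* if $|S_v|\le\bar s$. Since $\mu\to\infty$, all but $o(n)$ nodes of $\mathcal U$ are thin with high probability.

A *type* is an integer vector $\mathbf t=(t_1,\dots,t_K)$ with entries $\Theta(\ell)$. A *probe* of type $\mathbf t$ is formed by drawing $t_k$ independent uniform thin nodes from $\mathcal U_k$ for each $k$, and summing all their features. For a probe $z^*$, put
$$\psi_{\mathbf t}(r):=\mathbb P(f(z^*)=r\mid\mathcal F).$$
Let $\lambda_{rk}:=n\mathbf B_{rk}/K$. We say that $\mathbf t$ has *cost* $\beta$ in class $r$ if
$$\prod_ke^{-\lambda_{rk}}\lambda_{rk}^{t_k}/t_k!=e^{-(\beta+o(1))\ell}.$$

**Claim C.1.** *Suppose that, for $r$ in some set of classes, the deterministic type $\mathbf t^r$ has cost $\beta$ in class $r$. Suppose also that $\min_r\psi_{\mathbf t^r}(r)\le2/3$ with high probability. Then $\mathbb E[\mathrm{err}]\ge e^{-(\beta+o(1))\ell}$. If moreover $\ell=\log n$ and $\beta<1$, then $\mathbb P(\mathrm{err}=0)\to0$.*

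*Proof.* Unlabeled nodes have no labeled neighbor independently of each other, each with probability $e^{-(1+o(1))\mu}$. Condition on a typical $\mathcal F$ and choose $r$ attaining the minimum. We can then choose a set $\mathcal C\subseteq\mathcal U_r$ of
$$\lfloor ne^{-2\mu}/\ell^2\rfloor=ne^{-o(\ell)}$$
nodes without labeled neighbors.

The sets $N(i)\setminus\mathcal C$, $i\in\mathcal C$, are independent. Each consists of thin nodes and has class counts $\mathbf t^r$ with probability $e^{-(\beta+o(1))\ell}$. This is because every class has $(1-o(1))n/K$ thin nodes outside $\mathcal C$.

Given this event, $N(i)\setminus\mathcal C$ has the law of the nodes of a probe conditioned to be distinct and to avoid $\mathcal C$. That conditioning has probability $1-o(1)$. Hence the independent events
$$\mathcal M_i:=\Big\{f\Big(\sum_{v\in N(i)\setminus\mathcal C}x_v\Big)\ne r\Big\}$$
each have probability at least $e^{-(\beta+o(1))\ell}$.

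Independently of all these events, a given $i$ has no neighbor in $\mathcal C$ with probability at least $1-p|\mathcal C|=1-o(1)$. In that case, $\mathcal M_i$ means that $i$ is misclassified. Summing over $\mathcal C$ proves the first assertion.

If $\ell=\log n$ and $\beta<1$, then some $\mathcal M_i$ occurs with high probability. The first such $i$ has no neighbor in $\mathcal C$ with high probability, which proves the second assertion. □

**Decoupling probes from the training set.** Fix $\theta\ge1$ and let $D:=\lfloor\theta\Delta\rfloor$. For an independent $g\sim\mathcal N(0,D\mathbf I_d)$, define
$$\nu(r):=\mathbb P(f(g)=r\mid\mathbf Z_{\mathcal L}).$$

**Claim C.2.** *Let $0<\kappa<\infty$, and suppose that (a) $\kappa<4$ or (b) $\theta>\kappa/2$. If $\varepsilon$ is small and $\sum_kt_k=D$, then $\psi_{\mathbf t}(r)-\nu(r)\to0$ in probability for each $r$.*

*Proof.* Draw independent nodes $v_1,\dots,v_{2D}$, each uniform in a prescribed $\mathcal U_k$, so that both halves of the list have class counts $\mathbf t$. Let $z^*$ and $z^{**}$ be the feature sums of the two halves. Let $\mathcal E$ be the event that all $v_l$ are thin, and put $\pi:=\mathbb P(\mathcal E\mid\mathcal F)$. Then
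$$\mathbb E\big[\pi(\psi_{\mathbf t}(r)-\nu(r))^2\big]=\mathbb E\big[\mathbb 1_{\mathcal E}\,(\mathbb 1\{f(z^*)=r\}-\nu(r))(\mathbb 1\{f(z^{**})=r\}-\nu(r))\big].\tag{8}$$
With high probability, $\pi\ge(1-o(1))^{2D}=e^{-o(\ell)}$. It therefore suffices to bound (8) by $e^{-c\ell}$.

In each case we construct side information $\mathcal G$ and a $\mathcal G$-measurable event $\mathcal E'\subseteq\mathcal E$ with $\mathbb P(\mathcal E\setminus\mathcal E')\le e^{-c\ell}$.

*Case (a).* Let $Q:=\{v_1,\dots,v_{2D}\}$. These nodes are distinct outside probability $O(\ell^2/n)$. When they are, generate each $S_{v_l}$ in two stages:

1. Form a pool $F_l$ by keeping each labeled node with probability $n^{-2\varepsilon}$.
2. Put each $j\in F_l$ into $S_{v_l}$ with probability $n^{2\varepsilon}\mathbf B_{\sigma_j\sigma_{v_l}}$.

The set $F:=\bigcup_lF_l$ has size at most $n^{1-\varepsilon}$ outside probability $n^{-c}$. Given $Q$, both stages are independent of $\mathbf H:=\mathbf A_{\mathcal L,\mathcal U\setminus Q}$, so Lemma D.4 supplies a set $F'\subseteq F$. Let $F_l'$ consist of the nodes of $F_l\cap F'$ that lie in no other pool.

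Let $\mathcal G$ reveal the $v_l$, the pools, $\mathbf H$, the sets $S_{v_l}\setminus F_l'$ and the counts $|S_{v_l}\cap F_l'\cap\mathcal L_k|$. Let $\mathcal E'$ be the part of $\mathcal E$ on which the construction succeeds and
$$S_{v_l}\subseteq F_l',\qquad|F_l'\cap\mathcal L_k|\ge n^{1-3\varepsilon}\qquad\text{for all }l,k.$$

A node of $F_l$ is missing from $F_l'$ with probability at most $e^{-c\ell}$, independently of the second stage. Also, $|F_l\cap\mathcal L_k|$ concentrates around $\eta n^{1-2\varepsilon}/K$. Markov's inequality and a union bound give $\mathbb P(\mathcal E\setminus\mathcal E')\le e^{-c\ell}$.

Given $\mathcal G$, on $\mathcal E'$, the sets $S_{v_l}$ are independent uniform subsets of the disjoint sets $F_l'$, with prescribed class counts.

*Case (b).* Generate each $v_l$ in two stages:

1. Choose a uniform pool $Q_l$ of $\lceil n^{1-2\varepsilon}\rceil$ nodes in the prescribed $\mathcal U_k$.
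2. Choose $v_l$ uniformly in $Q_l$.

Put $Q:=\bigcup_lQ_l$ and $F:=\bigcup_{v\in Q}S_v$. Both sets have size at most $n^{1-\varepsilon}$ outside probability $n^{-c}$. Given $Q$, the sets $S_v$ with $v\in Q$ are independent of $\mathbf H:=\mathbf A_{\mathcal L,\mathcal U\setminus Q}$. Lemma D.4 again supplies $F'$.

Let $Q_l'$ consist of the thin nodes $v\in Q_l$ such that $v$ lies in no other pool, $S_v\subseteq F'$, and $S_v$ is disjoint from $S_u$ for all $u\in Q\setminus\{v\}$. Let $\mathcal G$ reveal the pools, $\mathbf A_{\mathcal L,\mathcal U}$ and the indicators $\mathbb 1\{v_l\in Q_l'\}$. Let $\mathcal E'$ be the event that the construction succeeds and that $v_l\in Q_l'$ and $|Q_l'|\ge n^{1-3\varepsilon}$ for all $l$.

The probability that $v_l$ is thin but outside $Q_l'$ is
$$O\big(Dn^{-2\varepsilon}+\mu e^{-c\ell}+\mu Dn^{1-2\varepsilon}p\big).$$
The probability that $v_l\in Q_l'$ while $|Q_l'|<n^{1-3\varepsilon}$ is at most $n^{-\varepsilon}$. Thus $\mathbb P(\mathcal E\setminus\mathcal E')\le e^{-c\ell}$. Given $\mathcal G$, on $\mathcal E'$, the nodes $v_l$ are independent and uniform in the sets $Q_l'$.

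*Reduction to independent blocks.* In both cases, condition on $\mathcal G$ and work on $\mathcal E'$. We have
$$\mathbf Z_{\mathcal L}=\sum_{v\in Q}\mathbf 1_{S_v}x_v^\top+\mathbf H\mathbf X_{\mathcal U\setminus Q}+\mathbf A_{\mathcal L\mathcal L}\mathbf X_{\mathcal L}.$$
By Lemma D.4, the middle term has the law of $\sqrt{\Delta'}\operatorname{diag}(\mathbf 1_{F'})\boldsymbol\Xi+\boldsymbol\Xi'$. Here $\boldsymbol\Xi$ has independent standard Gaussian rows $\xi_j$, and $\boldsymbol\Xi'$ is an independent Gaussian matrix. Define $x^l:=x_{v_l}$ and
$$y^l:=\begin{cases}\big(\mathbb 1\{j\in S_{v_l}\}x_{v_l}+\sqrt{\Delta'}\xi_j\big)_{j\in F_l'}&\text{in case (a)},\\[2pt] \big(x_v+\sqrt{\Delta'}\xi_j\big)_{v\in Q_l',\,j\in S_v}&\text{in case (b)}.\end{cases}$$
The blocks $(y^l,x^l)$ are independent and have the forms treated in Lemma D.5. The matrix $\mathbf Z_{\mathcal L}$ is a function of $(y^l)_l$ and of randomness independent of all the blocks.

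*Replacing one summand at a time.* Given $y^l$ and the hidden set or node of block $l$, the vector $x^l$ is Gaussian with covariance at least
$$\frac{\Delta'}{\Delta'+\bar s}\,\mathbf I_d\succeq(1-\varepsilon)\mathbf I_d.$$
We may therefore write $x^l=m^l+\sqrt{1-\varepsilon}\,w^l$, where $w^l$ is standard Gaussian and independent of $(y^l,m^l)$. A fresh standard Gaussian vector splits in the same way.

Replace the summands of $z^*$ and $z^{**}$ by fresh standard Gaussian vectors, one at a time, leaving all $y^l$ unchanged. At step $l$, the other $D-1$ summands of the same sum supply independent Gaussian noise of variance $D':=(1-\varepsilon)(D-1)$. The observations before and after the step are thus obtained by applying the same random map to the two pairs compared in Lemma D.5. Each step changes the law by at most $n^{-c}$ in total variation.

After the last step, the two sums are independent $\mathcal N(0,D\mathbf I_d)$ vectors, independent of $\mathbf Z_{\mathcal L}$. The product in (8) then has mean zero. Hence (8) is at most $\mathbb P(\mathcal E\setminus\mathcal E')+4Dn^{-c}$, which is exponentially small in $\ell$. □

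**Choice of types.** First take, for both classes $1$ and $2$, the common type
$$t_1=t_2=\lfloor\sqrt{ab}\,\ell/K\rfloor,\qquad t_k=\lfloor b\ell/K\rfloor\quad(k>2).$$
By Stirling's formula, it has cost $I$ in both classes. Since $\psi_{\mathbf t}(1)+\psi_{\mathbf t}(2)\le1$, Claim C.1 applies with $\beta=I$, whatever the value of $d$. This settles $\kappa=\infty$ and the case $I<1$ of Theorem 4.2.

Now let $\kappa<\infty$. A readout can ignore extra coordinates, so we may assume $\kappa>0$. Take $\theta=1$ if $\kappa<4$, and any $\theta>\kappa/2$ otherwise. For each $r\in[K]$, choose $t^r_k=\theta\lambda_{rk}+O(1)$ with $\sum_kt_k^r=D$. This type has cost $J(\theta)$ in class $r$.

Some $r$ satisfies $\nu(r)\le1/2$. By Claim C.2, $\min_r\psi_{\mathbf t^r}(r)\le2/3$ with high probability. Claim C.1 therefore applies with $\beta=J(\theta)$.

For $\kappa<4$, we have $J(1)=0$, and both theorems follow. For $\kappa>4$, letting $\theta\downarrow\kappa/2$ completes Theorem 4.4. For $4\le\kappa<\kappa_*$, choosing $\theta\in(\kappa/2,\theta_*)$ gives $J(\theta)<1$ and completes Theorem 4.2. □

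### C.3 Proof of Theorem 4.5

**Linear readouts.** With high probability, the maximum degree is $O(\log n)$ and only $o(n)$ nodes are isolated. Fix such a graph. Greedy coloring partitions the non-isolated nodes into $O(\log^2n)$ groups, each lying in one community and having pairwise disjoint neighborhoods. Within a group $F$, the vectors $z_j/\sqrt{D_j}$ are i.i.d. standard Gaussian.

The sets $\{f_{\mathbf W}=r\}$ are invariant under positive scaling. They are intersections of $K-1$ half-spaces, so they form a class of VC dimension $O(d)$. Let $\nu_{\mathbf W}(r)$ denote their standard Gaussian measure.

For $N$ i.i.d. samples and a class of VC dimension $V$, the expected uniform deviation of the counts is $O(\sqrt{VN})$ (Vershynin, 2018, Section 8.3). Thus
$$\mathbb E\sup_{\mathbf W}\Big||\{j\in F:f_{\mathbf W}(z_j)=r\}|-|F|\nu_{\mathbf W}(r)\Big|=O\big(\sqrt{d|F|}\big).$$
By Cauchy–Schwarz, these deviations sum to $O(\sqrt{dn}\log n)=o(n)$. Uniformly in $\mathbf W$, the number of correct predictions is therefore $\sum_r|\mathcal V_r|\nu_{\mathbf W}(r)+o(n)=n/K+o(n)$ with high probability.

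**Polynomial time.** For a parameter $\mu_0$, keep only $\lfloor\mu_0n/(K\Delta)\rfloor$ labeled nodes per class and $\lceil6\Delta^2\log n/\mu_0\rceil$ coordinates. Run the dictionary readout with $\mu=\mu_0$. This corresponds to $\kappa=6$.

Appendix C.1 used the labeled set only through (1). By (7) with $\theta=e$, there are fixed $\varepsilon,\delta>0$ such that $\mathbb E[\mathrm{err}]\le n^{-1-\delta}$ for large $n$, along every sequence with $1\ll\mu_0\ll\log n$.

The same bound must then hold, for large $n$, for every sufficiently large constant $\mu_0$. Otherwise we could select counterexamples with $\mu_0\to\infty$ and with $n$ growing fast enough that $\mu_0=o(\log n)$, a contradiction.

Choose such a constant with $6\bar a^2/\mu_0<c$. The required labels and coordinates are available, and the running time is $n^{\mu_0+O(1)}$. □

## D AUXILIARY LEMMAS

**Lemma D.1.** *For each integer $C\ge1$, there is a constant $R$ such that the following hold outside probability $O(n^{-C})$.*

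*(i) We have $\max_vD_v\le\log^2n$ and $\max_v|S_v|=o(\log n)$.*

*(ii) Any two distinct nodes are joined by at most $R$ paths of length at most three. Each node lies on at most $R$ cycles of length at most four.*

*(iii) Uniformly over $T\subseteq\mathcal L$ with $|T|=s$, we have $\sum_v(|S_v\cap T|-1)_+\le(1+o(1))s$.*

*Proof.* Part (i) follows from the Chernoff bound and $\mu=o(\log n)$.

Let $\zeta:=(\log n)^{-1/2}$. For $t\le\log^2n$, put $m:=\lceil t+\zeta t+C+1\rceil$. The probability that some $t$ nodes span at least $m$ edges is at most
$$n^t(t^2p)^m\le n^{t-m}(a\log^5n)^m\le n^{-C-1}.$$
We may therefore assume that
$$\text{any }t\le\log^2n\text{ nodes span at most }t+\zeta t+C+1\text{ edges}.\tag{9}$$

For (ii), take $R=2^{C+2}$. A union of $R+1$ such paths or cycles is connected and has bounded size. By (9), its cycle space over $\mathbb F_2$ has dimension at most $C+2$. Distinct cycles are distinct elements of that space, and distinct paths with the same endpoints are distinct elements of one coset. This is a contradiction.

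For (iii), let $Q:=\{v:|S_v\cap T|\ge2\}$. By (ii), $|T\cup Q|\le s+Rs^2\le\log^2n$. In the graph induced on $T\cup Q$, apply (9) to the union of the components with more edges than nodes. Deleting at most $x:=\zeta(s+|Q|)+C+1$ edges then leaves at most one cycle in each component.

The remaining edges can be oriented with all out-degrees at most one. Counting adjacent pairs in $T\times Q$ according to their orientation gives
$$\sum_{v\in Q}|S_v\cap T|\le s+|Q|+2x.$$
The sum in (iii) thus lies between $|Q|$ and $s+2x$. This forces $|Q|=O(s)$ and $x=o(s)$. □

**Lemma D.2.** *Fix $i\in\mathcal U$ and constants $\theta,C$. Put $t_k:=|N(i)\cap\mathcal V_k|$ and $\mathcal W^*:=\bigcup_{v\in N(i)}S_v$. Outside probability $O(e^{-C\ell})$, either $D_i>\theta\Delta$ or both of the following hold.*

*(i) For every $k$, $\big||\mathcal W^*\cap\mathcal L_k|-\frac{\eta n}K(qD_i+(p-q)t_k)\big|\le2\varepsilon^2\mu\Delta$.*

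*(ii) For all but $2\varepsilon\Delta$ nodes $v\in N(i)$, there are pairwise disjoint sets $T_v\subseteq S_v$, each consisting of $s$ nodes of degree at most $(1+\varepsilon/2)\Delta$.*

*Proof.* Condition on $N(i)$ with $D_i\le\theta\Delta$, and put $S_v^\circ:=S_v\setminus N(i)$. The counts $|S_v^\circ\cap\mathcal L_k|$, for $v\in N(i)$ and $k\in[K]$, are independent binomials with means $(1+o(1))\eta n\mathbf B_{\sigma_vk}/K$.

Apply Bernstein's inequality to each of their $2^{KD_i}=e^{O(\Delta)}$ signed sums. Outside probability $e^{-\Omega(\mu\Delta)}$,
$$\sum_{v\in N(i)}\sum_k\Big||S_v^\circ\cap\mathcal L_k|-\frac{\eta n}K\mathbf B_{\sigma_vk}\Big|\le\varepsilon^2\mu\Delta.\tag{10}$$

A node of $\mathcal W^*\cap N(i)$ creates a triangle through $i$. A node in two of the sets $S_v^\circ$ creates a four-cycle through $i$. By Lemma D.1(ii), these change the counts by $O(1)$, which proves (i).

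By (10), at most $\varepsilon\Delta$ neighbors have $|S_v^\circ|<s$. Only $O(1)$ of the sets $S_v^\circ$ meet another one. It remains to exclude nodes of high degree.

Condition also on all edges incident to $N(i)$, and fix $m$ of the $O(\mu\Delta)$ nodes in $\bigcup_vS_v^\circ$. Each has at most $R$ neighbors in $N(i)$ and at most $m$ among the fixed nodes. Their remaining degrees are independent, with means at most $(1+o(1))\Delta$.

The probability that some $m$ such nodes all have degree above $(1+\varepsilon/2)\Delta$ is therefore at most $(O(\mu\Delta)e^{-c\Delta})^m$. This is $O(e^{-C\ell})$ for a large constant $m$. Discarding the $O(1)$ affected neighbors proves (ii). □

**Lemma D.3.** *Condition on $\mathbf A$. If $\mathbf M$ is symmetric, $\Phi\ge\|\mathbf{AMA}\|_F$ and $x>0$, then for either sign,*
$$\mathbb P\big(\pm\langle\mathbf M,\mathbf G-\boldsymbol\Sigma\rangle\ge x\big)\le\exp\Big\{-\frac{dx^2}{4\Phi(\Phi+x)}\Big\}.$$
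*If $\mathbf M$ is supported on $F\times F$, one may take $\Phi=\|\boldsymbol\Sigma_{FF}\|\,\|\mathbf M\|_F$.*

*Proof.* This is the standard chi-square estimate of Laurent & Massart (2000). The variable $d\langle\mathbf M,\mathbf G-\boldsymbol\Sigma\rangle$ is a sum of $d$ independent copies of $\sum_k\lambda_k(g_k^2-1)$. Here the $\lambda_k$ are the eigenvalues of $\mathbf{AMA}$, and the $g_k$ are independent standard Gaussians.

For $0<u<1/(2\Phi)$, its log moment generating function at $\pm u$ is at most $du^2\Phi^2/(1-2u\Phi)$. Taking $u=x/(2\Phi(\Phi+x))$ gives the bound. The last assertion follows from $\|\mathbf A_{:F}\|^2=\|\boldsymbol\Sigma_{FF}\|$. □

**Lemma D.4.** *Let $F\subseteq\mathcal L$ and $Q\subseteq\mathcal U$ be fixed sets of size at most $n^{1-\varepsilon}$, and let $\mathbf H:=\mathbf A_{\mathcal L,\mathcal U\setminus Q}$. There is a set $F'\subseteq F$, determined by $\mathbf H$, such that*
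$$\mathbf H\mathbf H^\top\succeq\Delta'\operatorname{diag}(\mathbf 1_{F'}),\qquad\mathbb P(j\notin F')\le e^{-c\ell}\quad\text{for each }j\in F.$$

*Proof.* We use two known results.

- *Reweighting* (Cohen et al., 2014, Lemma 1, transposed). Let $\mathbf M$ have $m$ rows, and let $\alpha>0$. There is a diagonal matrix $\boldsymbol\Omega$ with entries in $[0,1]$, at most $m/\alpha$ of them different from $1$, such that the orthogonal projector onto the row space of $\mathbf M\boldsymbol\Omega$ has all diagonal entries at most $\alpha$.
- *Matrix Chernoff* (Tropp, 2012, Theorem 1.1). Let $\mathbf Y_v$ be independent positive semidefinite matrices of dimension at most $n$, with $\|\mathbf Y_v\|\le\alpha$ and $\|\sum_v\mathbb E\mathbf Y_v\|\le\rho$. Then $\mathbb P(\|\sum_v\mathbf Y_v\|\ge t)\le n(e\rho/t)^{t/\alpha}$ for $t\ge\rho$.

The entries of $\mathbf H$ are independent. Condition on its rows outside $F$, and reweight the matrix they form with $\alpha=\sqrt\eta$. Let $\boldsymbol\Omega$ and $\boldsymbol\Pi$ be the resulting weights and projector. Only $o(n)$ weights differ from $1$.

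Let $V$ be the set of columns having a neighbor in $F$. Columns belong to $V$ independently, each with probability at most $p|F|\le n^{-\varepsilon/2}$. Apply the matrix Chernoff bound to
$$\mathbf Y_v=\mathbb 1\{v\in V\}\,\boldsymbol\Pi e_ve_v^\top\boldsymbol\Pi.$$
Since $\alpha\to0$, we obtain $\|\boldsymbol\Pi_{VV}\|=\|\sum_v\mathbf Y_v\|\le\varepsilon/2$ outside probability $n^{-\omega(1)}$. If this fails, set $F'=\emptyset$.

Otherwise, let $F'$ consist of the nodes $j\in F$ adjacent to at least $(1-\varepsilon/2)\Delta$ columns that have weight $1$ and no other neighbor in $F$. For each $j$, this count is a sum of independent indicators with mean $(1-o(1))\Delta$. The Chernoff bound gives the stated probability.

Finally, take $y\in\mathbb R^{\mathcal L}$ and put $u:=\boldsymbol\Omega\mathbf H_{F:}^\top y_F$, which is supported on $V$. The projector $\mathbf I-\boldsymbol\Pi$ annihilates the reweighted rows outside $F$. Therefore
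$$\|\mathbf H^\top y\|^2\ge\|\boldsymbol\Omega\mathbf H^\top y\|^2\ge\|(\mathbf I-\boldsymbol\Pi)u\|^2\ge(1-\varepsilon/2)\|u\|^2\ge(1-\varepsilon)\Delta\sum_{j\in F'}y_j^2.\qquad\square$$

**Lemma D.5.** *Let $0<\kappa<\infty$, $\theta\ge1$ and $D':=(1-\varepsilon)(\lfloor\theta\Delta\rfloor-1)$. Let $x_0,x_v,\xi_j,w,\tilde x$ be independent $\mathcal N(0,\mathbf I_d)$ vectors. Consider either of the following pairs $(y,x)$.*

*(a) Suppose $\kappa<4$. A set $F$ is split into $K$ parts, each of size at least $n^{1-3\varepsilon}$. The set $S\subseteq F$ is uniform subject to a prescribed count in each part, with $|S|\le\bar s$. Put $x=x_0$ and $y=(\mathbb 1\{j\in S\}x+\sqrt{\Delta'}\xi_j)_{j\in F}$.*

*(b) Suppose $\theta>\kappa/2$. The sets $(S_v)_{v\in Q}$ are fixed, disjoint and of size at most $\bar s$, with $|Q|\ge n^{1-3\varepsilon}$. Put $y=(x_v+\sqrt{\Delta'}\xi_j)_{v\in Q,j\in S_v}$, and let $x=x_v$ for a uniform $v\in Q$.*

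*If $\varepsilon$ is small, the laws of $(y,x+\sqrt{D'}w)$ and $(y,\tilde x+\sqrt{D'}w)$ are within $n^{-c}$ in total variation.*

*Proof.* For a symmetric matrix $E$, let $L_E$ be the density of $\mathcal N(0,\mathbf I+E)^{\otimes d}$ with respect to $\mathbb P_0:=\mathcal N(0,\mathbf I)^{\otimes d}$. Suppose that $\|E\|_F,\|E'\|_F\le\tau=o(1)$, and put $\Lambda:=d\tau^2/4$. For $\alpha,\beta\in[0,2]$, Gaussian integration gives
$$\mathbb E_0L_E^\alpha L_{E'}^\beta=\Big[\det(\mathbf I+E)^\alpha\det(\mathbf I+E')^\beta\det\big((1-\alpha-\beta)\mathbf I+\alpha(\mathbf I+E)^{-1}+\beta(\mathbf I+E')^{-1}\big)\Big]^{-d/2}.$$
In particular, $\mathbb E_0L_EL_{E'}=\det(\mathbf I-EE')^{-d/2}$. Expanding the logarithms to second order gives
$$\log\mathbb E_0L_E^\alpha L_{E'}^\beta=\frac d4\Big[\alpha(\alpha-1)\|E\|_F^2+\beta(\beta-1)\|E'\|_F^2+2\alpha\beta\langle E,E'\rangle\Big]+o(\Lambda).\tag{11}$$

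Define $\widetilde L_E:=L_E\,\mathbb 1\{L_E\le e^{(1+\varepsilon)\Lambda}\}$. Markov's inequality and (11), with $\alpha=1+\varepsilon/2$ and $\beta=0$, yield
$$\mathbb E_0(L_E-\widetilde L_E)\le e^{-(\varepsilon^2/4-o(1))\Lambda}.$$

Let $L$ and $\widetilde L$ be the averages of $L_E$ and $\widetilde L_E$ over a random $E$. In both applications below, $\Lambda=\Omega(\log n)$, so $\mathbb E_0(L-\widetilde L)\le n^{-c}$. By Cauchy–Schwarz, the mixture is then within $n^{-c}$ of $\mathbb P_0$ in total variation provided that
$$\mathbb E_0\widetilde L^2\le1+O(n^{-\varepsilon}).\tag{12}$$

*Case (b).* The standardized sums of $y_j$ over the sets $S_v$, together with the standardized last vector, are sufficient statistics. For an empty $S_v$, use an independent standard Gaussian vector. The second law in the lemma becomes $\mathbb P_0$.

Under the first law with hidden node $v$, the only nonzero correlation is between the $v$th sum and the last vector. Its square is at most $\bar s/(\Delta'D')$. We may therefore take
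$$\Lambda=\frac{d\bar s}{2\Delta'D'}=\Big(\frac\kappa{2\theta}+O(\varepsilon)\Big)\log n,$$
and $e^{(1+\varepsilon)\Lambda}\le n^{1-4\varepsilon}$ for small $\varepsilon$.

Under $\mathbb P_0$, given the last vector, the densities for distinct hidden nodes are independent with mean one. Hence $\mathbb E_0\widetilde L^2\le1+n^{1-4\varepsilon}/|Q|$, which proves (12).

*Case (a).* We may assume $|S|=\bar s$. Indeed, we can append another part of size $\lceil n^{1-3\varepsilon}\rceil$ containing the missing number of elements, and the original observation is a marginal of the new one.

Divide $y$ by $\sqrt{\Delta'}$, and divide the last vector, indexed by $0$, by $\sqrt{1+D'}$. Given $S$, the covariance under the first law is $\mathbf I+E_S$, where
$$E_S=hh^\top+gh^\top+hg^\top,\qquad h=\mathbf 1_S/\sqrt{\Delta'},\qquad g=e_0/\sqrt{1+D'}.$$
It suffices to compare this mixture with $\mathbb P_0$. The same bound then holds for its $y$-marginal, and hence for the second law in the lemma.

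Take
$$\Lambda=\frac d4\|E_S\|_F^2=\chi\bar s\log n,\qquad\chi=\frac\kappa4+O(\varepsilon).$$
Let $S'$ be an independent copy of $S$, and put $t:=|S\cap S'|$, $u:=t/\bar s$ and $\rho:=t/\Delta'$. Then
$$\langle E_S,E_{S'}\rangle=\rho^2+2\rho\|g\|^2,\qquad\frac d4\langle E_S,E_{S'}\rangle=\Lambda u(u+o(1)),$$
uniformly in $t$. A rank-two determinant calculation gives
$$\det(\mathbf I-E_SE_{S'})=(1-\rho\|g\|^2)^2-\rho^2\ge1-\langle E_S,E_{S'}\rangle.$$

For $u\le1/2$, it follows that
$$\log\mathbb E_0L_{E_S}L_{E_{S'}}\le2\Lambda u(u+o(1))\le(1+3\varepsilon)\Lambda u.$$

For $u>1/2$, take $\alpha=1/(1+u^2)$ and use $\widetilde L_E\le L_E^\alpha e^{(1-\alpha)(1+\varepsilon)\Lambda}$. By (11),
$$\begin{aligned}\log\mathbb E_0\widetilde L_{E_S}\widetilde L_{E_{S'}}&\le\Lambda\big[2(1-\alpha)^2+2\alpha^2u^2+\varepsilon+o(1)\big]\\&=\Lambda\Big[\frac{2u^2}{1+u^2}+\varepsilon+o(1)\Big]\le(1+3\varepsilon)\Lambda u.\end{aligned}$$
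The last step uses $2u\le1+u^2$ and $u>1/2$.

Since $\kappa<4$, we have $(1+3\varepsilon)\chi\le1-5\varepsilon$ for small $\varepsilon$. In both ranges, the truncated moment is therefore at most $n^{(1-5\varepsilon)t}$. Finally,
$$\mathbb P(|S\cap S'|\ge t)\le\binom{\bar s}{t}\Big(\frac{\bar s}{n^{1-3\varepsilon}}\Big)^t\le n^{-(1-4\varepsilon)t}.$$
Thus $\mathbb E_0\widetilde L^2\le1+\sum_{t\ge1}n^{-\varepsilon t}$, which proves (12). □
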